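# Nonsmooth Invexity Is Not a Borel Property in Two or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim and Lee characterized KT-pseudoinvexity, KT-invexity and HC-invexity of locally Lipschitz vector problems, and reduced these properties to ordinary multiplier conditions under closedness assumptions. We determine the exact descriptive complexity of the three properties, the data being topologized by locally uniform convergence. The multiplier conditions are $F_{\sigma\delta}$-complete. With two or more variables each invexity property is complete coanalytic, so no Borel criterion is equivalent to it. Under a constraint qualification of Mangasarian–Fromovitz type KT-pseudoinvexity becomes $F_{\sigma\delta}$, but HC-invexity remains complete coanalytic, and so does KT-invexity if there are at least two objectives. With three or more variables the coanalytic lower bounds hold for weakly convex data. For problems on an arbitrary compact subset of $R^n$, KT-pseudoinvexity is Borel exactly when $n\le 2$. We also construct a compact connected set in $R^3$, described by its distance function, on which every point is a generalized Kuhn–Tucker point of a linear objective, while the unique minimizer is the only Kuhn–Tucker point.

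**Mathematics Subject Classifications:** 90C29; 26B25; 49J52; 03E15

**Key words:** Closedness assumption, Coanalytic set, Generalized Kuhn–Tucker point, Invexity, Vector optimization

## 1. Introduction

Let $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_m)$ be locally Lipschitz maps on $R^n$. We study the *Vector Optimization Problem* (VOP)

$$\min\ f(x)\quad\text{subject to}\quad x\in S:=\{x: g_i(x)\le 0\ \ (i=1,\dots,m)\}. \tag{1.1}$$

For differentiable scalar problems, Hanson [5] proved that invexity makes the Kuhn–Tucker conditions sufficient for optimality. Martin [7] found a weaker property which is equivalent to this sufficiency, and a vector version was given in [10]. Sach, Kim and Lee [14] treated Lipschitz data, for which the cones generated by subdifferentials need not be closed. They characterized KT-pseudoinvexity through *generalized* Kuhn–Tucker points, whose definition contains a closure. To obtain tests that do not require a kernel $\eta$, they also characterized two stronger properties, KT-invexity and HC-invexity, by sequences of multipliers. Ordinary multipliers suffice in all three results under closedness assumptions.

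In related work, Martínez-Legaz [8] showed that finitely many differentiable functions have a common invexity kernel if and only if all their nonnegative combinations are invex. Rinne, Nikulin and Mäkelä [11] studied the Lipschitz case and gave a counterexample to a direct extension of the differentiable results. Criteria and explicit kernels for special classes can be found in [1, 9].

A counterexample excludes one criterion, but leaves open that some other elementary criterion works. In this paper we exclude all Borel criteria at once. These include every condition obtained from the values of the data by countable logical operations and sequential limits. They also include the usual multiplier conditions, although those quantify over all points and multipliers. The following table gives the class for which each property is complete. Here (CQ) is the constraint qualification of [14], imposed at every feasible point.

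| | KT-pseudoinvexity | KT-invexity | HC-invexity |
|---|---|---|---|
| $n=1$, with or without (CQ) | $F_{\sigma\delta}$ | $F_{\sigma\delta}$ | $F_{\sigma\delta}$ |
| $n\ge2$ | coanalytic | coanalytic | coanalytic |
| $n\ge2$, (CQ), $p=1$ | $F_{\sigma\delta}$ | $F_{\sigma\delta}$ | coanalytic |
| $n\ge2$, (CQ), $p\ge2$ | $F_{\sigma\delta}$ | coanalytic | coanalytic |

In the last row the two sufficient conditions are strictly more complex than the property they are meant to certify. For $n\ge3$ the coanalytic lower bounds use only maxima of compact families of quadratic polynomials. For such functions the Clarke, limiting and Fréchet subdifferentials coincide, so changing among them does not help. We make no claim about polynomial or semialgebraic data.

We then turn to the problem of [14, Section 5], where $S$ is a given set. There the threshold moves from two variables to three. In $R^3$ the closure in the Kuhn–Tucker condition can turn a single Kuhn–Tucker point into the whole feasible set, even for a linear objective and a connected compact set of positive volume.

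The coding by trees used below is a standard method. A classical result of this type is Mazurkiewicz's theorem that the differentiable functions form a complete coanalytic set (see [6, Section 33]). The underlying failure of closedness, at a single point, appears in [14, Examples 4.2 and 4.3]. Prescribing subdifferentials by small oscillations is also a familiar idea; compare [2, 4]. For the functions of [2] every point is stationary, but no closure of a cone is involved.

Section 2 contains the definitions, and Section 3 proves the upper bounds. Section 4 establishes the table. Section 5 deals with problems on an arbitrary compact set.

## 2. Preliminaries

We write co, cl, int and bd for the convex hull, closure, interior and boundary. We put $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}\cup\{0\}$. The standard basis vectors are $e_1,e_2,\dots$, and $d_A$ is the Euclidean distance to $A$. Inequalities between vectors are componentwise.

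The Clarke derivative and subdifferential [3] are denoted by $\varphi^0(x,\xi)$ and $\partial\varphi(x)$. A function $\varphi$ is *weakly convex* if $\varphi+c|\cdot|^2$ is convex for some $c$. For $\bar x\in S$ let $I(\bar x)=\{i:g_i(\bar x)=0\}$.

DEFINITION 2.1 ([14]). At a point $\bar x\in S$, Problem (VOP) is

(I1) *KT-pseudoinvex* if for each $x\in S$ with $f(x)<f(\bar x)$ there is $\xi\in R^n$ with
$$f_j^0(\bar x,\xi)<0,\qquad g_i^0(\bar x,\xi)\le0;$$

(I2) *KT-invex* if for each $x\in S$ there is $\xi\in R^n$ with
$$f_j^0(\bar x,\xi)\le f_j(x)-f_j(\bar x),\qquad g_i^0(\bar x,\xi)\le0;$$

(I3) *HC-invex* if for each $x\in S$ there is $\xi\in R^n$ with
$$f_j^0(\bar x,\xi)\le f_j(x)-f_j(\bar x),\qquad g_i^0(\bar x,\xi)\le g_i(x).$$

In each case $j=1,\dots,p$ and $i\in I(\bar x)$. A choice $\xi=\eta(x,\bar x)$ is called a *kernel*.

DEFINITION 2.2. A *multiplier pair* at $\bar x\in S$ is a pair $(\mu,\lambda)\in R^p_+\times R^m_+$ such that $\lambda_ig_i(\bar x)=0$ for all $i$ and

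$$0\in\sum_j\mu_j\partial f_j(\bar x)+\sum_i\lambda_i\partial g_i(\bar x). \tag{2.1}$$

The point $\bar x$ is a *Kuhn–Tucker point* if it has a multiplier pair with $\mu\ne0$. It is a *generalized Kuhn–Tucker point* if

$$0\in\operatorname{co}\bigcup_j\partial f_j(\bar x)+\operatorname{cl}\operatorname{cone}\operatorname{co}\bigcup_{i\in I(\bar x)}\partial g_i(\bar x). \tag{2.2}$$

Condition (CQ) holds at $\bar x$ if $0\notin\operatorname{co}\bigcup_{i\in I(\bar x)}\partial g_i(\bar x)$.

The *multiplier conditions* at $\bar x$ are the following.

(M1) If $\bar x$ is a Kuhn–Tucker point, then it is weakly efficient, that is, no $x\in S$ satisfies $f(x)<f(\bar x)$.

(M2) For every multiplier pair, $\bar x$ minimizes $\langle\mu,f\rangle$ on $S$.

(M3) For every multiplier pair, $\bar x$ minimizes $\langle\mu,f\rangle+\langle\lambda,g\rangle$ on $S$.

Clearly (M3) ⇒ (M2) ⇒ (M1). When no point is mentioned, a property is required at every feasible point. The next statement collects what we need from [14, Proposition 2.1 and Theorems 4.1, 4.2, 4.3′].

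PROPOSITION 2.1. *The following hold at each $\bar x\in S$.*

(a) (I3) ⇒ (I2) ⇒ (I1). *If $p=1$, then* (I1) ⇒ (I2).

(b) (I1) *fails if and only if $\bar x$ is a generalized Kuhn–Tucker point which is not weakly efficient. Hence* (I1) ⇔ (M1) *if the closure in (2.2) is superfluous, in particular under* (CQ).

(c) (I$k$) ⇒ (M$k$) *for $k=1,2,3$. The converse holds if the subdifferentials of the data at $\bar x$ are polytopes.*

For polytopes, the closedness assumptions of [14] hold because finitely generated cones are closed. In this case the converse in (c) is also immediate from the theorem of the alternative for finite linear systems.

Fix $n,p,m\ge1$. With locally uniform convergence, $X=C(R^n)^{p+m}$ is a Polish space. The set $\mathcal P$ of locally Lipschitz data $P=(f,g)$ is an $F_{\sigma\delta}$ subset of $X$, since having a given Lipschitz constant on a given ball is a closed condition. We identify a property with the subset of $X$ formed by the problems in $\mathcal P$ which have it.

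A subset of a Polish space is *analytic* if it is the projection of a Borel set in a product with another Polish space. It is *coanalytic* if its complement is analytic. A set is *hard* for a class of sets if every subset of the Cantor space in that class is its preimage under a continuous map. It is *complete* if it also belongs to the class. A coanalytic-hard set is not analytic, and therefore not Borel.

A *tree* is a set of finite sequences of positive integers which is closed under taking initial segments. It is *well-founded* if it has no infinite branch. Trees are topologized by pointwise convergence of their indicator functions. We use two classical facts [6, Sections 23.A, 27.A, 32.B]:

- The well-founded trees form a complete coanalytic set.
- The matrices $(a_{kl})_{k,l\ge1}$ of zeros and ones with finitely many ones in each row form an $F_{\sigma\delta}$-complete set.

## 3. Upper Bounds

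Let $W$ be a closed subset of a Euclidean space. Call $G\subset\mathcal P\times W$ *elementary* if it is a countable union of sets $E_l\times U_l$, with $E_l$ closed in $\mathcal P$ and $U_l$ open in $W$. Open sets are elementary, and so are countable unions and finite intersections of elementary sets.

LEMMA 3.1. *If $G$ is elementary, then $\{P\in\mathcal P:(P,w)\in G\text{ for all }w\in W\}$ is $F_{\sigma\delta}$ in $X$.*

*Proof.* Write $W$ as a countable union of compact sets $W_k$. The set in question equals $\bigcap_k\bigcup_\Lambda\bigcap_{l\in\Lambda}E_l$, where $\Lambda$ runs over the finite index sets with $W_k\subset\bigcup_{l\in\Lambda}U_l$. It is therefore $F_{\sigma\delta}$ in $\mathcal P$, and hence in $X$. □

PROPOSITION 3.1. *Properties* (M1), (M2), (M3) *and* (CQ) *are $F_{\sigma\delta}$. Properties* (I1), (I2), (I3) *are coanalytic.*

*Proof.* Let $w=(\bar x,x,\mu,\lambda)$ range over $W=R^n\times R^n\times R^p_+\times R^m_+$. Fix $\xi\in R^n$, $\alpha\in R$ and a component $\varphi$ of the data. The inequality $\varphi^0(\bar x,\xi)<\alpha$ holds exactly when there are rationals $\beta<\alpha$, $\delta>0$ and a rational open ball $U\ni\bar x$ such that

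$$\varphi(y+t\xi)-\varphi(y)\le\beta t\qquad(y\in U,\ 0<t<\delta).$$

It therefore defines an elementary set. By separation, (2.1) fails exactly when there are rational $\xi,\alpha_j,\beta_i$ with

$$f_j^0(\bar x,\xi)<\alpha_j,\quad g_i^0(\bar x,\xi)<\beta_i\quad\text{for all }i,j,\qquad\sum_j\mu_j\alpha_j+\sum_i\lambda_i\beta_i<0.$$

So the failure of (2.1) is elementary too.

A violation of (M1), (M2), (M3) or (CQ) is a point $w$ satisfying (2.1), the relations $g(\bar x)\le0$, $g(x)\le0$, $\lambda_ig_i(\bar x)=0$, and, after scaling the multipliers, the corresponding condition below:

- for (M1), $\sum_j\mu_j=1$ and $f_j(x)\le f_j(\bar x)-1/k$ for all $j$, with some integer $k\ge1$;
- for (M2), $\langle\mu,f(x)-f(\bar x)\rangle\le-1$;
- for (M3), $\langle\mu,f(x)-f(\bar x)\rangle+\langle\lambda,g(x)\rangle\le-1$;
- for (CQ), $\mu=0$ and $\sum_i\lambda_i=1$.

For fixed $k$, all these requirements other than (2.1) are closed in $(P,w)$. Thus the pairs which are not violations form an elementary set. Lemma 3.1, with an intersection over $k$ for (M1), proves the first assertion.

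By homogeneity, the strict inequalities in (I1) may be replaced by $f_j^0(\bar x,\xi)\le-1$. Each system in Definition 2.1 then has the form $\Psi(P,\bar x,x,\xi)\le0$. Here $\Psi$ is continuous in $\xi$ and, by the first paragraph, Borel in the other variables. The system is solvable exactly when there is an integer $r$ such that, for every $k$, some rational $\xi$ with $|\xi|\le r$ satisfies $\Psi<1/k$. This is a Borel condition on $(P,\bar x,x)$. Hence the problems for which an invexity property fails form the projection of a Borel set. □

PROPOSITION 3.2. *For any Problem (VOP), the generalized Kuhn–Tucker points form an $F_{\sigma\delta}$ subset of $R^n$.*

*Proof.* Let $C_{kl}$ consist of those $\bar x\in S$ for which the right side of (2.1) contains a vector of norm at most $1/k$, for some $\mu\ge0$ with $\sum_j\mu_j=1$ and some $\lambda\in[0,l]^m$ with $\lambda_ig_i(\bar x)=0$. Clarke subdifferentials are locally bounded and have closed graphs, so $C_{kl}$ is closed. The set in question is $\bigcap_k\bigcup_lC_{kl}$. □

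## 4. Lower Bounds for Problems with Inequality Constraints

For a sequence $A=(A_i)_{i\ge1}$ of closed, possibly empty, sets, let $A_\infty$ be the set of points that belong to $A_i$ for infinitely many $i$. We first record two standard codings.

LEMMA 4.1. (a) *Every $F_{\sigma\delta}$ subset of a metric space has the form $A_\infty$.*

(b) *To every tree $T$ one can assign a sequence $A^T$ of closed subsets of $[0,1]$ such that $A_i^T$ depends only on whether one fixed finite sequence $s_i$ belongs to $T$, and $A^T_\infty=\emptyset$ if and only if $T$ is well-founded.*

*Proof.* (a) We may assume that the set is nonempty and equals $\bigcap_kB_k$, with decreasing $F_\sigma$ sets $B_k$. For fixed $k$, write $B_k$ as an increasing union of nonempty closed sets $C_j$. The set $C_1$ and the closed sets

$$\{x\in C_j:2^l\le d_{C_{j-1}}(x)\le2^{l+1}\}\qquad(j\ge2,\ l\in\mathbb Z)$$

have union $B_k$, and no point lies in more than two of them. Arrange these sets, for all $k$, in one sequence.

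(b) Choose nondegenerate closed intervals $\Delta_s\subset[0,1]$, indexed by finite sequences, such that the intervals of the immediate successors of $s$ are pairwise disjoint subsets of $\Delta_s$. Enumerate the finite sequences as $s_1,s_2,\dots$. Put $A_i^T=\Delta_{s_i}$ if $s_i\in T$, and $A_i^T=\emptyset$ otherwise. The sequences whose intervals contain a given point form a chain, so a point of $A^T_\infty$ yields an infinite branch. Conversely, the intervals along an infinite branch have a common point. □

LEMMA 4.2. *Let $v\in R^2$ and $\delta>0$. There is a $C^\infty$ function $\psi:R^2\to[0,\delta]$, positive exactly on the disc $|w|<\delta$, such that $\nabla\psi(0)=v$ and every gradient of $\psi$ is within $\delta$ of the segment $[0,v]$.*

*Proof.* Take a smooth $\chi:R^2\to[0,1]$ which equals $1$ near $0$ and is positive exactly on that disc. Set

$$\psi(w)=\varepsilon\chi(w)\Big(\frac\pi2+\arctan\frac{\langle v,w\rangle}{\varepsilon}\Big).$$

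Its gradient differs from $\chi(w)(1+\langle v,w\rangle^2/\varepsilon^2)^{-1}v\in[0,v]$ by at most $\pi\varepsilon|\nabla\chi(w)|$. Any sufficiently small $\varepsilon>0$ works. □

Throughout the rest of the paper,

$$v_i=2^{-i}(1,i)\in R^2\qquad(i\ge1). \tag{4.1}$$

These vectors have positive first coordinates and tend to zero, while their directions tend to $(0,1)$. For a sequence $A$ of closed subsets of $[0,1]$, put

$$B=\{ye_1:y\in A_\infty\}\ \text{ if }n=2,\qquad B=\{ye_3:y\in A_\infty\}\ \text{ if }n\ge3.$$

LEMMA 4.3. *Let $n\ge2$. To each such sequence $A$ one can assign a locally Lipschitz function $h=h_A:R^n\to[0,\infty)$ with the following properties.*

(i) *$h(x)=0$ whenever $x_1\le-1$.*

(ii) *If $u\in\partial h(x)$, then either $u_1>0$, or $u=0$ and $h(x)=0$.*

(iii) *$\partial h(x)$ is a polytope for $x\notin B$, and $h$ is Clarke regular wherever $\|x\|_\infty=2$.*

(iv) *If $x\in B$, then $h(x)=0$ and $e_2\in\operatorname{cl}\operatorname{cone}\partial h(x)$.*

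(v) *For every compact $K$ and $\varepsilon>0$ there is $k$ such that $|h_A-h_{A'}|\le\varepsilon$ on $K$ whenever $A_i=A_i'$ for all $i\le k$.*

*If $n\ge3$, then $h+2|\cdot|^2$ is convex.*

*Proof. Case $n\ge3$.* For $i\ge1$ and $y\in A_i$ let

$$q_{i,y}(x)=2^{-i}\Big[x_1+ix_2-i^2x_2^2-(x_3-y)^2-\sum_{j>3}x_j^2\Big], \tag{4.2}$$

and define

$$h(x)=\max\big(\{0,\ x_1\}\cup\{q_{i,y}(x):i\ge1,\ y\in A_i\}\big). \tag{4.3}$$

The coefficients of $q_{i,y}$ tend to zero as $i\to\infty$, uniformly in $y$. Hence the polynomials in (4.3) form a compact family, and (v) holds. Since $2^{-i}i^2<2$, the function $h+2|\cdot|^2$ is convex. By [12, Theorem 10.31], $h$ is regular and $\partial h(x)$ is the convex hull of the gradients of the polynomials attaining the maximum at $x$.

Property (i) follows from $ix_2-i^2x_2^2\le1/4$. Every nonzero polynomial of the family has positive derivative in $x_1$, and the zero polynomial is active only where $h=0$. This gives (ii).

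For each $i$ at most two values of $y$ are active, since they must be nearest points of $A_i$ to $x_3$. Suppose that infinitely many $i$ are active at $x$. Then $h(x)=0$. Consequently $x_1\le0$, and the bracket in (4.2) vanishes for infinitely many $i$. This forces $x_2=0$, because otherwise the bracket tends to $-\infty$. The remaining terms of the bracket are nonpositive, so they all vanish, and $x\in B$. This proves (iii).

At $x\in B$ we have $h(x)=0$, and $2^{-i}(e_1+ie_2)\in\partial h(x)$ for infinitely many $i$. This proves (iv).

*Case $n=2$.* For $i,l\ge1$ put $t_{il}=2^{-2^i3^l}$. Choose a finite set $N_{il}\subset A_i$ such that every point of $A_i$ is within $1/l$ of $N_{il}$. Choose $0<\delta_{il}\le t_{il}^2/2$, smaller than half the distance between any two distinct points of $N_{il}$. For each $y\in N_{il}$, translate the function of Lemma 4.2 with parameters $v_i,\delta_{il}$ to the centre $(y,t_{il})$. Call the result a *bump of type $i$*. All choices for type $i$ are made to depend only on $A_i$.

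The bumps have disjoint supports, which accumulate only on $\Gamma=[0,1]\times\{0\}$. Let $h$ be the sum of all bumps and of

$$h_0(x)=\max\{x_1+1,0\}^2x_2^2.$$

Properties (i) and (v) are clear. On the support of a bump with indices $i,l$ we have $x_1+1\ge3/4$ and $x_2\ge3t_{il}/4$. There the bump is at most $x_2^2$, and

$$\frac{\partial h_0}{\partial x_1}\ge\frac{27}{32}t_{il}^2>\delta_{il}. \tag{4.4}$$

Thus $h$ is $C^1$ off $\Gamma$, and is differentiable with zero value and zero gradient on $\Gamma$. Its gradient is locally bounded, so $h$ is locally Lipschitz. By (4.4), $\partial h/\partial x_1>0$ if $x_1>-1$ and $x_2\ne0$. At all other points $h$ and $\nabla h$ vanish. This proves (ii) and (iii) off $\Gamma$.

It remains to show that

$$\partial h(y,0)=\operatorname{co}\big(\{0\}\cup\{v_i:y\in A_i\}\big)\qquad(0\le y\le1). \tag{4.5}$$

The left side is the convex hull of the limits of gradients [3, Theorem 2.5.1]. If $y\in A_i$, then centres of bumps of type $i$ converge to $(y,0)$, so $v_i$ is such a limit. So is $0$.

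Conversely, take points tending to $(y,0)$ along which the gradients converge, and pass to a subsequence. If the points lie outside all supports, or in supports whose types tend to infinity, the limit is $0$. Otherwise they lie in supports of one type $i$, with $l\to\infty$. Then $y\in A_i$ and the limit belongs to $[0,v_i]$. This proves (4.5), which gives (ii)–(iv) on $\Gamma$. □

With $h=h_A$, consider the three problems

$$
\begin{array}{lll}
\text{(P1)}&\min\ -x_2&\text{subject to }\ \max\{h(x),\|x\|_\infty-2\}\le0,\\
\text{(P2)}&\min\ (h(x)+x_2,\ h(x)-x_2)&\text{subject to }\ \|x\|_\infty-2\le0,\\
\text{(P3)}&\min\ h(x)+x_2&\text{subject to }\ \|x-2e_2\|_\infty-2\le0.
\end{array}
$$

Their feasible sets are compact and contain $B$. Problems (P2) and (P3) satisfy (CQ). For $n\ge3$ all the data are weakly convex.

THEOREM 4.1. *Let $n\ge2$ and $k\in\{1,2,3\}$.*

(a) *Problem* (P$k$) *satisfies* (M3), *and hence* (M2) *and* (M1), *at every feasible point.*

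(b) *At every feasible point outside $B$, the subdifferentials of its data are polytopes and the problem is HC-invex.*

(c) *At every point of $B$, property* (I$k$) *fails.*

*Proof.* (a) Let $\gamma(x)=\|x-c\|_\infty-2$, where $c=0$ or $c=2e_2$. Suppose that $\bar x\in R^n$ and

$$\alpha u+\tau e_2+\beta w=0, \tag{4.6}$$

where $u\in\partial h(\bar x)$, $w\in\partial\gamma(\bar x)$, $\alpha,\beta\ge0$, $\tau\in R$ and $\beta\gamma(\bar x)=0$. We claim that

$$\bar x\ \text{ minimizes }\ \alpha h(x)+\tau x_2+\beta\gamma(x)\ \text{ on }R^n. \tag{4.7}$$

If $\beta w_1<0$, then $\bar x_1=-2$. In that case $u=0$ by (i), which contradicts the first coordinate of (4.6). So $\beta w_1\ge0$. By (ii), that coordinate now gives $\alpha u=0$ and $\alpha h(\bar x)=0$. Thus $\bar x$ minimizes $\alpha h$. By (4.6) it also minimizes the convex function $\tau x_2+\beta\gamma(x)$, and (4.7) follows.

For (P2), inclusion (2.1) is (4.6) with $\alpha=\mu_1+\mu_2$, $\tau=\mu_1-\mu_2$ and $\beta=\lambda$. For (P3) it is (4.6) with $\alpha=\tau=\mu$ and $\beta=\lambda$. In both cases (4.7) gives (M3).

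For (P1), the maximum rule [3, Proposition 2.3.12] turns (2.1) into (4.6) with $\tau=-\mu$. On the feasible set $h=g=0$ and $\gamma\le0$. There the function in (4.7) is at most $-\mu x_2=\mu f+\lambda g$, with equality at $\bar x$. Again (M3) follows.

(b) The subdifferentials are polytopes by (iii). For the constraint of (P1), note that it coincides with $h$ where $\|x\|_\infty<2$. Where $\|x\|_\infty=2$, regularity makes the maximum rule exact. Now apply (a) and Proposition 2.1(c).

(c) Let $\bar x\in B$. Then $\bar x_2=0$ and $\bar x$ minimizes $h$, so $h^0(\bar x,\cdot)\ge0$. By (iv),

$$h^0(\bar x,\xi)\le0\quad\Longrightarrow\quad\xi_2\le0. \tag{4.8}$$

The point $x=e_2-e_1$ is feasible for all three problems, and $h(x)=0$. Near $\bar x$, the constraint function of (P1) equals $h$ and that of (P3) equals $-x_2$. Write $h^0$ for $h^0(\bar x,\xi)$. For this $x$, property (I$k$) of Problem (P$k$) requires

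$$
\begin{array}{ll}
k=1:&-\xi_2<0,\qquad h^0\le0;\\
k=2:&h^0+\xi_2\le1,\qquad h^0-\xi_2\le-1;\\
k=3:&h^0+\xi_2\le1,\qquad-\xi_2\le-1.
\end{array}
$$

Each system implies $h^0\le0$ and $\xi_2>0$, contrary to (4.8). □

The next example supplies the lower bound in the Borel cases.

EXAMPLE 4.1. Let $n\ge1$, and let $a=(a_{kl})_{k,l\ge1}$ be a matrix of zeros and ones. The intervals

$$J_{kl}=\big(2^{-k}(1+2^{-l}),\ 2^{-k}(1+2^{1-l})\big)$$

are disjoint subsets of $(0,1)$. Put $\rho_a=1/l$ on $J_{kl}$ when $a_{kl}=1$, and $\rho_a=1$ elsewhere. Consider

$$\min\ \varphi_a(x):=\int_0^{|x_1|}\rho_a(t)\,dt\quad\text{subject to}\quad\|x\|_\infty-2\le0.$$

This problem depends continuously on $a$, satisfies (CQ), and has only polytopes as subdifferentials.

If row $k$ contains infinitely many ones, then $0\in\partial\varphi_a(2^{-k}e_1)$, although $\varphi_a(2^{-k}e_1)>\varphi_a(0)$. So (M1) fails, and with it all six properties (M1)–(M3), (I1)–(I3).

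Suppose that every row contains finitely many ones. Then $\rho_a$ is locally bounded away from zero on $(0,\infty)$. Hence $\langle u,\bar x\rangle\ge0$ for $u\in\partial\varphi_a(\bar x)$, strictly so if $\bar x_1\ne0$. Taking the scalar product of (2.1) with $\bar x$ gives $\mu\langle u,\bar x\rangle+2\lambda=0$ for some such $u$. Therefore $\lambda=0$, and either $\mu=0$ or $\bar x_1=0$. Thus (M3) holds, and by Proposition 2.1 so do all six properties.

We can now prove the classification.

THEOREM 4.2. *Fix $n,p,m\ge1$.*

(a) *Each of* (M1), (M2), (M3) *is $F_{\sigma\delta}$-complete.*

(b) *Each of* (I1), (I2), (I3) *is $F_{\sigma\delta}$-complete if $n=1$, and complete coanalytic if $n\ge2$.*

(c) *The conjunction of* (CQ) *and* (I$k$) *is complete coanalytic if $n\ge2$ and either $k=3$, or $k=2$ and $p\ge2$. In all other cases it is $F_{\sigma\delta}$-complete.*

*Every coanalytic lower bound is attained by a family of problems which have compact feasible sets and satisfy* (M3). *For $n\ge3$ their data are weakly convex.*

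*Proof.* Repeating an objective or a constraint changes none of the properties. So each of our examples may be used for larger $p$ and $m$.

Proposition 3.1 and Example 4.1 give (a). If $n=1$, all subdifferentials are intervals, so (I$k$) is equivalent to (M$k$). Under (CQ), property (I1) is equivalent to (M1), and so is (I2) when $p=1$. Hence Proposition 3.1 and Example 4.1 also give all the $F_{\sigma\delta}$ assertions in (b) and (c).

The remaining properties are coanalytic by Proposition 3.1. For a tree $T$, let $P_k^T$ be Problem (P$k$) built from $A^T$. The map $T\mapsto P_k^T$ is continuous by Lemmas 4.1(b) and 4.3(v). By Theorem 4.1, $P_k^T$ is HC-invex if $T$ is well-founded, and fails (I$k$) otherwise. The family $P_1^T$ therefore proves all three lower bounds in (b). The families $P_2^T$ and $P_3^T$ prove those in (c). □

One consequence is that the closedness assumptions of [14] have no Borel substitute of equal or greater generality.

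COROLLARY 4.1. *Let $n\ge2$ and $k\in\{1,2,3\}$. Let $\mathcal C\subset\mathcal P$ contain every problem whose subdifferentials are polytopes at all feasible points. If* (M$k$) *implies* (I$k$) *for all problems in $\mathcal C$, then $\mathcal C$ is coanalytic-hard, and hence not Borel.*

*Proof.* By Theorem 4.1, $P_1^T\in\mathcal C$ if and only if $T$ is well-founded. □

Functions are said to be *invex with a common kernel* if (I2) holds for them with $g\equiv-1$. The next result shows that no additional Borel condition extends the characterization of [8] to Lipschitz functions.

COROLLARY 4.2. *Let $n\ge2$. The pairs of locally Lipschitz functions on $R^n$ which are invex with a common kernel form a complete coanalytic set. No Borel set agrees with it on the pairs all of whose nonnegative linear combinations are invex.*

*Proof.* The set is coanalytic by Proposition 3.1. Consider the pair $h+x_2,\ h-x_2$ built from $A^T$. By (4.7) with $\beta=0$, this pair satisfies (M2), and every stationary point of a nonnegative combination is a global minimizer of that combination. By Proposition 2.1(a),(b), each combination is invex.

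If $T$ is well-founded, Lemma 4.3(iii) and Proposition 2.1(c) give a common kernel. Otherwise the case $k=2$ in the proof of Theorem 4.1(c) shows that there is none. Both assertions follow. □

REMARK 4.1. By a theorem of Kleene, some computable tree has infinite branches but no hyperarithmetical one [13, Chapter 16]. Use this tree with $n=3$ and a computable system of rational intervals $\Delta_s$. Then (4.3) is a computable function, and (P2) is not KT-invex. Nevertheless (P2) is HC-invex at every feasible point with computable coordinates. Indeed, a computable $y\in A_\infty^T$ would give the arithmetical branch $\{s:y\in\Delta_s\}$.

## 5. Lower Bounds for Problems on an Arbitrary Compact Set

The constraint of (P1) is degenerate. One may hope that KT-pseudoinvexity behaves better when only the geometry of the feasible set is used. We therefore consider Problem (VOP)′

$$\min\ f(x)\quad\text{subject to}\quad x\in S,$$

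where $S\subset R^n$ is nonempty and compact. Such sets form a Polish space under the Hausdorff metric.

We regard (VOP)′ as (VOP) with the single constraint $d_S\le0$. By [14, (2.1), (2.2)], property (I1) is then the KT-pseudoinvexity of [14, Definition 5.2]. The generalized Kuhn–Tucker points are the generalized stationary points of [14, Definition 5.1].

A nonzero vector is a *proximal normal* to $S$ at $x\in S$ if it points from $x$ to the centre of an open ball which misses $S$ and has $x$ on its boundary. The *limiting normal cone* $N_S^L(x)$ consists of zero and the limits of proximal normals at points tending to $x$. It is closed, and by [3, Theorem 2.5.6],

$$\operatorname{cone}\partial d_S(x)=\operatorname{co}N_S^L(x). \tag{5.1}$$

LEMMA 5.1. *If $n\le2$, the cone (5.1) is closed.*

*Proof.* The case $n=1$ is clear. Let $n=2$, and let $C$ be the compact set of unit vectors of $N_S^L(x)$. If $0\notin\operatorname{co}C$, then $\operatorname{cone}\operatorname{co}C$ is closed. If $0\in\operatorname{int}\operatorname{co}C$, this cone is the plane. Otherwise $C$ lies in a closed half-plane bounded by a line through $0$, and contains both unit vectors of that line. The cone is then the line or the half-plane. □

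In three dimensions the situation is entirely different. Consider the conical shell

$$Y=\{x\in R^3:\ 0\le x_3\le1,\ \ x_3\le(x_1^2+x_2^2)^{1/2}\le2x_3\}.$$

THEOREM 5.1. *Fix $\varepsilon>0$ and a closed nowhere dense set $Z\subset Y$. To every sequence $A$ of closed subsets of $Y$ one can assign a compact connected set $S=S_A$, with $Z\cup\{0\}\subset S\subset Y$ and $\operatorname{vol}(Y\setminus S)<\varepsilon$, such that for the problem of minimizing $x_3$ on $S$:*

(a) *the origin is the unique minimizer and the only Kuhn–Tucker point;*

(b) *the set of generalized Kuhn–Tucker points is $\{0\}\cup(A_\infty\cap S)$.*

*Moreover, if $A_i=A_i'$ for all $i\le k$, then the Hausdorff distance between $S_A$ and $S_{A'}$ is at most $C2^{-k}$, where $C$ is an absolute constant.*

*Proof.* We remove a family of thin lenses from $Y$. Their slopes follow a continuous field, which is constructed together with them.

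*Step 1. Coordinates.* The map

$$\Theta(\theta,t,z)=e^{-t}(z\cos\theta,\ z\sin\theta,\ 1)$$

is a diffeomorphism of $(R/2\pi\mathbb Z)\times R\times(0,\infty)$ onto an open subset of $R^3$. It sends $Y'=\{t\ge0,\ 1\le z\le2\}$ onto $Y\setminus\{0\}$. On $Y'$ it is Lipschitz, and its Jacobian has absolute value at most $2$. Put $A_i'=\Theta^{-1}(A_i)$ and $Z'=\Theta^{-1}(Z)$; in this proof primes refer to the new coordinates.

We shall construct a closed set $S'\subset Y'$ and put $S=\Theta(S')\cup\{0\}$. Let $N(y)$ be the limiting normal cone to $S'$ at $y$, computed in the flat coordinates $(\theta,t,z)$. Limiting normals transform like gradients under diffeomorphisms [12, Exercises 6.7 and 6.18], and the objective becomes $e^{-t}$. Hence $\Theta(y)$ is a Kuhn–Tucker point exactly when $e_2\in\operatorname{co}N(y)$. It is a generalized Kuhn–Tucker point exactly when $e_2\in\operatorname{cl}\operatorname{co}N(y)$.

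*Step 2. Lenses.* Take a point $c=(w_c,z_c)$, where $w_c$ comprises the first two coordinates. Take also $a\in R^2$, an index $i$ and a small $\delta>0$. Let $\psi$ be given by Lemma 4.2 for $v_i$ and $\delta$. The *lens* of type $i$ and slope $a$ at $c$ is the open set

$$L=\{(w_c+w,z):\ |w|<\delta,\ \ -\psi(w)<z-z_c+\langle a,w\rangle<0\}.$$

Its closure contains $c$, and its diameter tends to zero with $\delta$. Its boundary is path connected. It consists of an upper and a lower face, which meet over the circle $|w|=\delta$. The normals pointing into $L$ have direction $-(a,1)$ on the upper face and $(a+\nabla\psi(w),1)$ on the lower face.

Let $\pi_i$ be the nearest point projection onto $[0,v_i]$. Define $b_L:\operatorname{bd}L\to R^2$ by

$$b_L=a\ \text{ on the upper face},\qquad b_L=a+\nabla\psi(w)-\pi_i(\nabla\psi(w))\ \text{ on the lower face}.$$

Since $\nabla\psi=0$ for $|w|=\delta$, this map is well defined and continuous. Also $|b_L-a|\le\delta$.

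A ball in $L$ which touches a face is tangent to it. So every proximal normal to the complement of $L$ at $y\in\operatorname{bd}L$ is a positive multiple of

$$-(b_L(y),1)\qquad\text{or}\qquad(b_L(y)+u,1)\ \text{ with }u\in[0,v_i]. \tag{5.2}$$

At the two boundary points with $w=0$, called the *poles*, we have $b_L=a$. The boundary is smooth near them, so $-(a,1)$ and $(a+v_i,1)$ are proximal normals at the upper and the lower pole, respectively.

*Step 3. Construction.* Start with $S_0=Y'$ and $b_0\equiv0$. Suppose that $b_{l-1}:Y'\to R^2$ is continuous, and that $S_{l-1}$ is $Y'$ minus finitely many lenses whose closures are disjoint and lie in $\operatorname{int}Y'$. The open set $U=(\operatorname{int}S_{l-1})\setminus Z'$ is then dense in $S_{l-1}$.

For each $i\le l$ choose finitely many points of $U$, all within $1/l$ of $A_i'$, such that every point of the compact set $A_i'\cap S_{l-1}\cap\{t\le l\}$ is within $1/l$ of one of them. Take all these points distinct. At each point $c$ chosen for $i$, place a lens of type $i$ and slope $b_{l-1}(c)$. Make the new lenses so small that:

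- their closures are disjoint subsets of $U$;
- their diameters are less than $2^{-l}$, and their total volume is less than $2^{-l-1}\varepsilon$;
- $|b_L-b_{l-1}|\le2^{-l}$ on the boundary of each new lens $L$.

Remove these lenses to obtain $S_l$. Consider the map equal to zero on $\operatorname{bd}S_{l-1}$ and to $b_L-b_{l-1}$ on the boundary of each new lens. Extend it to $Y'$ by Tietze's theorem, project its values onto the disc of radius $2^{-l}$, and add the result to $b_{l-1}$. This defines $b_l$. All choices at stage $l$ are made to depend only on $A_1,\dots,A_l$.

Put $S'=\bigcap_lS_l$ and $b=\lim_lb_l$. The field $b$ is continuous, vanishes on $\operatorname{bd}Y'$, and equals $b_L$ on the boundary of every lens $L$. The set $S'$ contains $Z'$, $\operatorname{bd}Y'$ and the boundaries of all lenses. The volume bound follows from the bound on the Jacobian.

Each $S_l$ is path connected, since a path can be diverted along the boundaries of finitely many lenses. Thus $S$ is the decreasing intersection of the compact connected sets $\Theta(S_l)\cup\{0\}$, and so is compact and connected. Every point of $S_k\setminus S'$ lies in a later lens, and is therefore within $2^{-k}$ of $S'$. This proves the last assertion of the theorem.

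*Step 4. An upper estimate for the normal cone.* Fix $y\in S'$. Let $J(y)$ consist of all $i$ with $y\in A_i'$, together with the type of the lens whose boundary contains $y$, if there is one. We claim that

$$N(y)\subset K(y):=R\,(b(y),1)+\operatorname{cone}\operatorname{co}\big(\{-e_2\}\cup\{(v_i,0):i\in J(y)\}\big). \tag{5.3}$$

The complement of $S'$ is a disjoint union of open sets, namely the complement of $Y'$ and the lenses. An open ball missing $S'$ lies in one of them. Hence every proximal normal to $S'$ is either a normal to $Y'$ or a positive multiple of a vector in (5.2).

Take a convergent sequence of proximal normals at points $y_r\to y$. After passing to a subsequence, one of the following cases occurs.

1. They are normals to $Y'$. Then $b(y)=0$, and the limit belongs to $Re_3-R_+e_2$.
2. They are multiples of $(b(y_r),1)$. Then the limit belongs to $R\,(b(y),1)$.
3. They are positive multiples of $(b(y_r)+u_r,1)$, coming from lenses whose types tend to infinity. Then $u_r\to0$, and the limit again belongs to $R\,(b(y),1)$.
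4. They have the form in case 3, but come from lenses of one type $i$. Either the lens is fixed and its boundary contains $y$, or the stages tend to infinity and $y\in A_i'$. In both cases $i\in J(y)$, and the limit is a nonnegative multiple of $(b(y)+u,1)$ with $u\in[0,v_i]$.

This proves (5.3).

Now $e_2\notin K(y)$. Indeed, in a representation of $e_2$, the third coordinate would force the coefficient of $(b(y),1)$ to vanish. The first coordinate would then force the coefficients of all $(v_i,0)$ to vanish, leaving a nonnegative multiple of $-e_2$.

Since $K(y)$ is convex, $\Theta(y)$ is not a Kuhn–Tucker point. If $\Theta(y)\notin A_\infty$, then $J(y)$ is finite and $K(y)$ is closed. In that case $\Theta(y)$ is not a generalized Kuhn–Tucker point either.

*Step 5. A lower estimate.* Let $y\in S'\cap A_i'$. At every sufficiently late stage $l$, a lens of type $i$ is placed within $1/l$ of $y$. The normals at its poles are proximal normals to $S'$. Passing to the limit, we get

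$$-(b(y),1)\in N(y),\qquad(b(y)+v_i,1)\in N(y).$$

Hence $(v_i,0)\in\operatorname{co}N(y)$. If $\Theta(y)\in A_\infty$, this holds for infinitely many $i$, and so $e_2\in\operatorname{cl}\operatorname{co}N(y)$ by (4.1).

Finally, the origin is the only point of $S$ with $x_3\le0$, and $-e_3$ is a proximal normal there. So it is the unique minimizer and a Kuhn–Tucker point. This proves (a) and (b). □

By Lemma 4.1(a), $A_\infty$ can be any $F_{\sigma\delta}$ subset of $Y$. Since $Z$ may contain a segment, the class in Proposition 3.2 cannot be lowered, even for linear objectives and distance constraints. The choice $A_i=Y$ for all $i$ gives the following extreme case.

COROLLARY 5.1. *There is a compact connected set $S\subset R^3$ of positive volume on which every point is a generalized Kuhn–Tucker point for the objective $x_3$, while the unique minimizer is the only Kuhn–Tucker point. This problem satisfies* (M1), *but it is KT-pseudoinvex at no point other than its minimizer.*

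Here the constraint function is $d_S$ itself. So the closedness assumption in [14, Theorem 4.1′(b)] cannot be replaced by an error bound.

THEOREM 5.2. *For every $p\ge1$, KT-pseudoinvexity of Problem (VOP)′ on compact sets is $F_{\sigma\delta}$-complete if $n\le2$, and complete coanalytic if $n\ge3$. The latter lower bound is attained with a fixed linear objective and connected feasible sets.*

*Proof.* The map $(f,S)\mapsto(f,d_S)$ is continuous, so the property is coanalytic by Proposition 3.1.

If $n\le2$, it is equivalent to (M1) by Lemma 5.1 and Proposition 2.1(b), and is therefore $F_{\sigma\delta}$. Hardness follows from Example 4.1. Indeed, describing the cube in that example by its distance function does not change the generalized Kuhn–Tucker points.

For $n=3$, let $Z$ be a segment in $Y\setminus\{0\}$, identified with $[0,1]$. Apply Theorem 5.1 to the sequences $A^T$. The resulting sets depend continuously on $T$, and their nonoptimal generalized Kuhn–Tucker points are exactly the points of $A^T_\infty$. By Proposition 2.1(b), the problem is KT-pseudoinvex if and only if $T$ is well-founded.

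For $n>3$, replace $S$ by $S\times\{0\}$, whose limiting normal cones are $N_S^L(x)\times R^{n-3}$. For $p>1$, repeat the objective. □
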